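# Finite Termination of the Gradient Method with a Variable Diagonal Metric

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rescaling the variables by a positive diagonal matrix at each iteration is an inexpensive way to accelerate the gradient method. We ask whether such a method, with exact one-dimensional descent, can terminate finitely, as conjugate gradients do on quadratics. The matrices may be chosen with full knowledge of the function and the starting point, and the ratios of their entries are unrestricted. For every strongly convex function of $n$ variables with a Lipschitz gradient and almost every starting point, some choice reaches the exact minimum in at most $n$ iterations. The number $n$ cannot be reduced. If no partial derivative vanishes at the starting point, then $O(\kappa\ln 2\kappa)$ iterations suffice in any dimension, where $\kappa$ is the condition number, and $O(\ln 2\kappa)$ suffice for a quadratic function. On quadratics, outside a null set of starting points, the worst-case number of iterations has order exactly $\min\{n,\ln 2\kappa\}$. The upper estimates are existence results and do not give a practical scaling rule. The lower estimates hold on open sets of starting points, for all diagonal scalings and step lengths that keep the iterates in the initial level set.

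**Keywords:** gradient method; variable scaling; diagonal metric matrix; finite termination; lower bound

## 1. Introduction

In high-dimensional minimization, a full metric matrix is too large to store, and a diagonal one is the usual substitute. We consider the minimization of a smooth strongly convex function $f(x)$, $x\in R^n$, with condition number $\kappa$, by the gradient method with such a metric.

Tovbis, Krutikov and Kazakovtsev [1] update the diagonal by a version of Shor's space dilation [2], aiming to imitate the orthogonalization performed by the conjugate gradient method [3]. They prove linear convergence under exact one-dimensional descent and report iteration counts comparable to those of conjugate gradients. This suggests asking how far the imitation can go. *Can positive diagonal matrices alone make the method terminate finitely, and after how many iterations?*

For a fixed metric, the exact worst-case linear rate is known [4]. Work on diagonal scaling mostly takes the best fixed diagonal matrix, with condition number $\kappa_*$, as its benchmark. This matrix is computed or approximated in [5,6]. In Ref. [7], a backtracking procedure attains the contraction factor $1-1/(\sqrt{2n}\,\kappa_*)$, and in Ref. [8], online learning attains the rate of the best fixed matrix asymptotically. Secant updates that track a diagonal target are studied in [9]. None of these results gives finite termination.

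With scalar steps, the reciprocals of the Hessian eigenvalues classically give termination on a quadratic in $n$ iterations, and Yuan's step [10] gives termination on two-dimensional quadratics. Both constructions abandon exact descent and are specific to quadratics. On general smooth strongly convex functions, the best predetermined scalar steps need about $\kappa^{0.786}\ln(1/\varepsilon)$ iterations for accuracy $\varepsilon$ [11,12].

We allow each matrix to depend arbitrarily on the function and the starting point. If negative entries were admitted, one iteration would generically suffice. Positivity forces every variable to move against its own partial derivative, and this restriction gives the question its content. The results are as follows.

1. From almost every starting point, $n$ iterations suffice, even for non-quadratic functions (Theorem 1).
2. From every starting point with no vanishing partial derivative, $O(\kappa\ln2\kappa)$ iterations suffice, and $O(\ln2\kappa)$ suffice for quadratics (Theorem 2). For comparison, conjugate gradients may need $n$ iterations to terminate for any $\kappa>1$.
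3. The bound $n$ is sharp, and so is the order $\min\{n,\ln2\kappa\}$ for quadratics (Theorem 3 and Corollary 1).

We are not aware of earlier results of this kind. The sign arguments for minimizers on orthants are familiar from linear complementarity theory [13], and the lower estimate uses classical properties of Hardy spaces [14].

Section 2 describes the method. Section 3 proves termination in $n$ iterations. Section 4 reduces termination to a problem about a wider class of steps, and Section 5 derives the estimates independent of dimension. Section 6 gives the lower estimates, and Section 7 contains the conclusions.

## 2. Gradient Method with a Variable Diagonal Metric

Superscripts number points and subscripts number coordinates. We write $g=\nabla f$, denote the coordinate vectors by $e_i$, and take signs of vectors coordinatewise. Put $T(x)=\{i:g_i(x)\ne0\}$. A point is *regular* if none of its partial derivatives vanishes.

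**Condition 1.** The function $f$ is differentiable and strongly convex on $R^n$ with constant $\rho>0$, and its gradient is Lipschitz with constant $L$. We put $\kappa=L/\rho$.

Let $x^*$ be the minimum point and $f^*=f(x^*)$. We call $f(x)-f^*$ the *residual*. Condition 1 is inherited, with the same constants, when some variables are fixed or are eliminated by minimization. In the second case, the gradient of the new function consists of the remaining components of $g$ at the partial minimizer. Partial minimizers depend continuously on the fixed variables and on a linear term added to $f$.

The method is

$$x^{k+1}=x^k-\gamma_kH_kg(x^k),\qquad \gamma_k=\arg\min_\gamma f\big(x^k-\gamma H_kg(x^k)\big),\tag{1}$$

where each $H_k$ is diagonal with positive diagonal entries. Denote by $N(f,x^0)$ the least $k$ for which some choice of matrices gives $x^k=x^*$.

One iteration can lead from $x\ne x^*$ to $x'$ if and only if

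$$\operatorname{sign}(x-x')=\operatorname{sign}g(x),\qquad (g(x'),x-x')=0.\tag{2}$$

These conditions are invariant under diagonal changes of variables. Hence $\kappa$ in our upper estimates may be computed after the best such change.

Some restriction on the step length is essential. Let $x^0$ be regular, put $s=\operatorname{sign}g(x^0)$, and let $x^1$ minimize $f(x)+(s,x)$ subject to $s_ix_i\le\min\{s_ix^0_i,s_ix_i^*\}-1$ for all $i$. Then $x^0-x^1$ has signs $s$, while $g(x^1)$ and $x^1-x^*$ have signs $-s$. Thus two steps of unrestricted length always suffice from a regular point, but the first may greatly increase $f$.

## 3. On Termination in n Iterations on Strongly Convex Functions

**Theorem 1.** *Let $f$ satisfy Condition 1. Then $N(f,x^0)\le n$ for every $x^0$ outside a closed set of measure zero.*

**Proof of Theorem 1.** For $F\subset\{1,\dots,n\}$, let $z^F$ minimize $f$ subject to $x_i=x^0_i$ for $i\notin F$. We assume that

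$$g_i(z^F)\ne0\quad\text{for all }F\text{ and all }i\notin F.\tag{3}$$

These numbers are the partial derivatives of the function obtained by minimizing over the variables in $F$. The gradient of that function is continuous and has a Lipschitz inverse. Therefore (3) fails only on a closed null set.

Translate so that $x^0=0$. Then $z^F_i\ne0$ for $i\in F$. Otherwise $z^F=z^{F\setminus\{i\}}$, contrary to (3).

*Construction of a chain.* Given $G\ne\emptyset$, minimize $f$ on the cone

$$\{x:\ x_i=0\ (i\notin G),\quad x_iz_i^G\le0\ (i\in G)\}.$$

If $F$ is the support of the minimizer, then the minimizer is $z^F$. Since $z^G$ is outside the cone, $F\subsetneq G$. Feasibility, the optimality conditions and (3) give

$$z^F_iz^G_i<0\quad(i\in F),\qquad g_i(z^F)z_i^G<0\quad(i\in G\setminus F).\tag{4}$$

Starting from the full index set and repeating, we obtain

$$\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_m=\{1,\dots,n\},\qquad m\le n.$$

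Put $y^k=z^{F_k}$. Then $y^0=x^0$, $y^m=x^*$, and $f(y^k)$ is nonincreasing.

For $k<m$, define $\sigma^k_i=\operatorname{sign}y^k_i$ on $F_k$ and $\sigma^k_i=\operatorname{sign}g_i(y^k)$ elsewhere. By (4),

$$\sigma_i^k=\operatorname{sign}(y^k_i-y_i^{k+1})=-\operatorname{sign}y_i^{k+1}\qquad(i\in F_{k+1}).\tag{5}$$

For $1\le k<m$, it follows that $\sigma^k=-\sigma^{k-1}$ on $F_k$. We claim that

$$\sigma_j^k=\sigma_j^{k-1}\quad\text{for some }j\notin F_k.\tag{6}$$

If not, (5) gives $\operatorname{sign}y^{k+1}_i=\sigma_i^{k-1}$ on $F_{k+1}$, and so

$$(g(y^{k-1}),y^{k+1}-y^{k-1})=\sum_{i\in F_{k+1}\setminus F_{k-1}}g_i(y^{k-1})y_i^{k+1}>0.$$

Convexity then gives $f(y^{k+1})>f(y^{k-1})$, a contradiction.

*Perturbation of the chain.* We prove by induction on $k<m$ that every neighborhood of $y^k$ contains a point that has gradient signs $\sigma^k$ and is reachable in $k$ iterations. This is clear for $k=0$.

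Let $k\ge1$, put $F=F_k$, and let $T$ be its complement. By (6), there is $e\in R^T$ with signs $\sigma_T^{k-1}$ and $(g_T(y^k),e)>0$. Choose $c>0$ and arbitrarily small neighborhoods $U$ of $y^k$ and $U'$ of $y^{k-1}$ such that, for $x\in U$ and $z\in U'$,

$$\operatorname{sign}g_T(x)=\sigma^k_T,\qquad (g_T(x),e)>0,\qquad \sigma_i^{k-1}(z_i-x_i)\ge c\quad(i\in F).$$

Let $X(\xi,b)$ be the point with $X_T=\xi$ and $g_F(X)=b\sigma_F^k$. It is continuous in $(\xi,b)$, and $X(0,0)=y^k$. Fix $b_0>0$ such that $X(\xi,b)\in U$ whenever $\|\xi\|\le b_0$ and $0\le b\le b_0$.

Take $z\in U'$ from the induction hypothesis, with $\|z_T\|<b_0$. For small $\tau>0$, put $X=X(z_T-\tau e,b)$. Then $z-X$ has signs $\sigma^{k-1}$, and

$$(g(X),z-X)=-b\sum_{i\in F}|z_i-X_i|+\tau(g_T(X),e).$$

This expression is positive at $b=0$ and, for sufficiently small $\tau$, negative at $b=b_0$. At an intermediate zero, the pair $z,X$ satisfies (2) and $\operatorname{sign}g(X)=\sigma^k$. This completes the induction.

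Finally, by (5), $z-x^*$ has signs $\sigma^{m-1}$ for every $z$ near $y^{m-1}$. One more iteration therefore reaches $x^*$. □

## 4. Reduction to Relaxed Descent Steps

We call $x\to x'$ a *move* if

$$(x_i-x_i')g_i(x)\ge0\ \text{ for all }i,\qquad (g(x'),x-x')\ge0.\tag{7}$$

A move is *exact* if the last relation is an equality. By convexity, a move does not increase $f$. Unlike an iteration, it may leave any variable unchanged, and it may shift a variable with zero derivative in either direction.

**Lemma 1.** *Let $f$ satisfy Condition 1 and $n\ge2$. Let $y^0\to\dots\to y^m=x^*$ be exact moves between distinct points. Suppose that $y^0$ is regular and $y_i^{m-1}\ne x^*_i$ for $i\in T(y^{m-1})$. Then $N(f,y^0)\le4m$.*

**Proof of Lemma 1.** Call $y$ *$k$-accessible* if every neighborhood of $y$ contains a regular point reachable from $y^0$ in at most $k$ iterations. The point $y^0$ is $0$-accessible.

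Let $y\ne x^*$ be $k$-accessible, put $T=T(y)$, and let $F$ be its complement. We first show that, for every $s\in\{\pm1\}^F$, there are points $z$ arbitrarily near $y$, reachable in at most $k+3$ iterations, such that

$$s_ig_i(z)>0,\qquad s_i(z_i-y_i)>0\qquad(i\in F).\tag{8}$$

Assume $F\ne\emptyset$, since otherwise there is nothing to prove. Below, $\delta\to0$ and all constants are independent of $\delta$.

*A short iteration.* Suppose that $z,b=y+O(\delta)$, $z_T=y_T+O(\delta^2)$, $b_T=y_T$, and for some $c>0$,

$$\operatorname{sign}(z-b)_F=\operatorname{sign}g_F(z),\qquad (g_F(b),(z-b)_F)\le-c\delta^2.\tag{9}$$

Let $X(\tau)$ have components $b_F$ and $z_T-\tau g_T(y)$. For $\tau=O(\delta^2)$,

$$(g(X(\tau)),z-X(\tau))=(g_F(b),(z-b)_F)+\tau\|g(y)\|^2+O(\delta^3).$$

Since $g_F(b)=O(\delta)$, this has a positive zero $\tau=O(\delta^2)$. Hence one iteration leads from $z$ to a point $b+O(\delta^2)$.

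*Reversing the signs.* For $r\in\{\pm1\}^F$, let $b(r)$ minimize $f(x)-\delta(r,x_F)$ subject to $x_T=y_T$ and $r_i(x_i-y_i)\ge\delta$ on $F$. Then $r_ig_i(b(r))\ge\delta$ on $F$. Comparison with $y+\delta r$, using Condition 1, gives $b(r)=y+O(\delta)$.

Some pattern $r=\operatorname{sign}g_F(z)$ occurs at points $z$ arbitrarily near $y$ that are reachable in at most $k$ iterations. Take such a point within $\delta^2$ of $y$. Then (9) holds with $b=b(-r)$, and we reach $a=b(-r)+O(\delta^2)$, whose pattern is $-r$.

*Obtaining any other pattern.* Let $r'\ne-r$, and choose $j$ with $r'_j=r_j$. For a small fixed $\theta>0$, define $b'$ by

$$b'_T=y_T,\qquad g_j(b')=\theta\delta r'_j,\qquad g_i(b')=\theta^2\delta r_i'\quad(i\in F\setminus\{j\}).$$

Strong convexity gives $\|b'-y\|\le\delta/2$. Thus $(a-b')_F$ has signs $-r$ and entries of modulus between $\delta/3$ and $O(\delta)$. Consequently,

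$$(g_F(b'),(a-b')_F)\le-\theta\delta^2/3+O(\theta^2\delta^2).$$

So (9) holds for $a,b'$, and the next iteration produces pattern $r'$.

Every pattern, and in particular $-s$, therefore occurs arbitrarily near $y$ within $k+2$ iterations. One further reversal gives (8).

*Realizing a move.* Let $y\to y'$ be a move of the chain. Choose $s$ with $s_i(y_i-y_i')\ge0$ on $F$, and take $z$ as in (8). If $y'=x^*$, the hypothesis of the lemma and (8) give $\operatorname{sign}(z-x^*)=\operatorname{sign}g(z)$. One iteration then finishes.

Otherwise, let $X(z,e)$ minimize $f$ on the line through $z$ with unit direction $e$. This point is continuous in $(z,e)$, and it equals $y'$ when $z=y$ and $e$ is parallel to $y-y'$. The directions with signs $\operatorname{sign}g(z)$ form an open orthant whose closure contains $y-y'$. Hence an open set of unit directions gives iterations that end as near $y'$ as desired.

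One of these endpoints is regular. If not, a fixed derivative $g_i$ vanishes at $X(z,e)$ on a smaller open set of directions. The map $e\mapsto X(z,e)$ is injective there, and a point with $g_i=0$ is determined by its other coordinates $\xi$. By invariance of domain, these $\xi$ fill an open subset of $R^{n-1}$. On this subset, $(\nabla\psi(\xi),\xi-\bar z)=0$, where $\psi=\min_{x_i}f$ and $\bar z$ is $z$ without its $i$th coordinate. But $\psi$ is strictly convex, so each line through $\bar z$ contains at most one such $\xi\ne\bar z$. This is a contradiction.

Thus $y'$ is $(k+4)$-accessible, and the lemma follows by induction. □

The next lemma shows that exact termination costs little more than an approximate minimization. A *section* of $f$ is a function obtained by minimizing over one variable and fixing another.

**Lemma 2.** *Let $f$ satisfy Condition 1 and $n\ge2$. Suppose that, for every section and from every point, some chain of at most $m$ moves multiplies the residual of the section by at most $\varepsilon=10^{-6}\kappa^{-10}$. Then $N(f,x^0)\le8m+36$ for every regular $x^0$.*

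**Proof of Lemma 2.** Normalize so that $x^*=0$, $f^*=0$ and $L=1$. Renumber the variables so that $x^0$ is not a multiple of $e_1$. Put $\varphi=\min_{x_1}f$, $h=\nabla\varphi$ and $y=(x^0_2,\dots,x_n^0)\ne0$. We construct at most $m+4$ moves for $\varphi$ from $y$ to $0$.

*Making one coordinate large.* Choose $s=\pm1$ with $sh_n(y)\ge0$, and put

$$d=h(y)/2+\theta s\|h(y)\|e_n,\qquad \theta\in\{0,1/5\}.$$

Both choices give moves $y\to y-d$, because $(h(y-d),d)\ge(h(y),d)-\|d\|^2\ge0$. For one of them, the last coordinate $t$ of $y-d$ satisfies $|t|\ge\|h(y)\|/10$. Reflecting that variable if necessary, assume $t>0$. Then

$$\varphi(y-d)\le\varphi(y)\le\kappa\|h(y)\|^2/2\le50\kappa t^2.$$

Let $\zeta(\tau)$ minimize $\varphi$ with the last coordinate fixed at $\tau$. Its gradient is a multiple of $e_n$, so Condition 1 gives

$$\|\zeta(\tau)-\zeta(\tau')\|\le\kappa|\tau-\tau'|,\qquad h_n(\zeta(\tau))\ge\tau/\kappa\quad(\tau>0).$$

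With the last coordinate fixed at $t$, at most $m$ moves reach a point $x$ with $\|x-\zeta(t)\|^2\le100\kappa^2\varepsilon t^2$. That is,

$$\|x-\zeta(t)\|\le\eta,\qquad \eta=t/(100\kappa^4).$$

*Landing on the curve $\zeta$.* Put $w=\zeta(t-\eta)$ and $z=\zeta(t-2\eta)$. Choose $s_i=\pm1$ with $s_ih_i(x)\ge0$, and let $q$ minimize $\varphi$ subject to

$$q_n=t-\eta,\qquad s_iq_i\le\min\{s_ix_i,s_iz_i\}\quad(2\le i<n).$$

The vertex $\bar q$ of this set satisfies

$$\|\bar q-w\|^2\le\|x-w\|^2+\|z-w\|^2\le5\kappa^2\eta^2.$$

Since $\varphi(q)\le\varphi(\bar q)$ and $w$ is the minimizer on their common hyperplane, $\|q-w\|^2\le5\kappa^3\eta^2$. Hence $x,q,z$ all lie within $r=\sqrt5\,\kappa^{3/2}\eta$ of $w$.

We have $h(w)=Ge_n$ with $G\ge99\kappa^3\eta>r$, so $h_n>0$ at these three points. Also $s_ih_i(q)\le0$ by optimality. Thus $x\to q$ and $q\to z$ satisfy the sign conditions in (7). Each of $(h(q),x-q)$ and $(h(z),q-z)$ is at least $G\eta-2r^2>0$, so both steps are moves. Finally, $z\to0$ is an exact move. The only nonzero derivative at $z$ is the last one, and $z_n>0$.

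*Returning to $f$.* Let $\hat\xi$ be the point with $g_1=0$ whose other coordinates are $\xi$. Then $x^0\to\hat y$ is an exact move. Given a move $\xi\to\xi'$ for $\varphi$, consider $p=\hat\xi'+\tau e_1$. The quantity $(g(p),\hat\xi-p)$ is nonnegative at $\tau=0$ and tends to $-\infty$ as $\tau\to\infty$. At its first zero, $\hat\xi\to p\to\hat\xi'$ are exact moves for $f$.

After deleting repeated points, we have at most $2m+9$ exact moves satisfying the hypotheses of Lemma 1. □

## 5. Estimates Independent of the Dimension

We now construct moves for $f(x)=\frac12\|x\|_A^2$, where $A$ is positive definite and $\|x\|_A^2=(x,Ax)$. A *guide* at $x$ is a vector $v$ with $v_ig_i(x)>0$ on $T(x)$. Put

$$E=\|x\|_A^2,\qquad W=\|v\|_A\max_{i\in T(x)}|x_i/v_i|,$$

with $W=0$ if $x=0$. Since $E=(g(x),x)\le(g(x),v)\max_{T(x)}|x_i/v_i|\le W\sqrt E$, we have

$$E\le W^2.\tag{10}$$

The idea is to decrease the $A$-norm of the guide without decreasing its entries on $T(x)$. For fixed $v$ and $T=T(x)$, let $\operatorname{Box}(c,\ell)$ denote the pair $(z,u)$ defined by

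$$z=\arg\min\{f(y):|y_i-c_i|\le\ell|v_i|,\ i\in T\},\qquad u=(c-z)/\ell.$$

**Algorithm 1** (one round of moves, with $\beta=1/2000$)

1. Given $x\ne0$ and a guide $v$, put $T=T(x)$. Replace $v$ by the minimizer of $\|u\|_A$ subject to $u_i/v_i\ge1$ for $i\in T$.
2. Multiply $v$ and $x$ by positive numbers so that $\|v\|_A=(g(x),v)=1$. Undo this normalization in the output.
3. Compute $(z,u)=\operatorname{Box}(x-100v,100)$. If $\|u\|_A^2\le1-\beta$, output $(x^+,v^+)=(z,u)$.
4. Otherwise, compute $(x',u')=\operatorname{Box}(x-7v,4)$ and output $(x^+,v^+)=\operatorname{Box}(x'-3u',3)$.

**Lemma 3.** *At most two moves lead from $x$ to $x^+$, the vector $v^+$ is a guide at $x^+$, and*

$$W^+\le\sqrt{1-\beta}\,\big(W+200\sqrt{E-E^+}\big).\tag{11}$$

**Proof of Lemma 3.** Step 1 does not increase $W$, and (11) is homogeneous. We may therefore work with the normalized quantities. Write $g=g(x)$. The normalization and the optimality in Step 1 give, for any $w$,

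$$(g,w)\le\max_{i\in T}|w_i/v_i|,\qquad (Av,w)\ge0\ \text{ if }w_i/v_i\ge0\text{ on }T.\tag{12}$$

By the optimality conditions, every pair $(z,u)=\operatorname{Box}(c,\ell)$ satisfies

$$T(z)\subset T,\qquad |u_i|\le|v_i|\ \text{on }T,\qquad u_i=|v_i|\operatorname{sign}g_i(z)\ \text{on }T(z).\tag{13}$$

In particular, $u$ is a guide at $z$, and

$$(g(z),u)\ge|(g(z),v)|.\tag{14}$$

Suppose a pair $(y,\bar u)$ satisfies (13). Then $y$ belongs to the box with center $y-\ell\bar u$ and parameter $\ell$, and every step from $y$ into this box satisfies the sign conditions in (7). Hence passing to the box minimizer is a move. This applies to $(x,v)$ in Step 3 and to $(x',u')$ in Step 4.

*Step 3.* Put $p=(u+v)/2$ and $\Delta=1-\|u\|_A^2$. Then $0\le p_i/v_i\le1$ on $T$, $z=x-200p$, and $(Av,p)=\|p\|_A^2+\Delta/4$. By (14), $(g(z),p)\ge0$ and $(g(z),p-v)\ge0$. These inequalities give

$$\|p\|_A^2\le1/200,\qquad (g,p)\ge1-50\Delta.$$

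The box contains $x-v$, so $E-\|z\|_A^2\ge1$.

*Step 4.* Here $\Delta<\beta$, and therefore $(g,p)\ge0.975$ and $(Av,p)\le0.005125$. The first box consists of the points $x-3v-w$ with $0\le w_i/v_i\le8$ on $T$. Its minimizer $x'$ corresponds to $w=4(v+u')$, which maximizes

$$\Gamma(w)=f(x-3v)-f(x-3v-w)=(g,w)-3(Av,w)-\tfrac12\|w\|_A^2.$$

Since $8p$ is admissible,

$$\Gamma(w)\ge\Gamma(8p)\ge7.8-0.123-0.16>7.5.$$

Together with (12), this gives $\|w\|_A\le1$. Also $f(x)-f(x')=\Gamma(w)-1.5\ge6$. Hence

$$(g(x'),x-x')=2\big(f(x)-f(x')\big)-(g,x-x')\ge12-11>0,$$

and $x\to x'$ is a move.

The second box has center $x'-3u'=x-\frac74w$, so $g(x^+)=g-\frac74Aw-3Av^+$. From $(g(x^+),v^+)\ge0$ we obtain

$$3\|v^+\|_A^2\le1+\tfrac74\|v^+\|_A,$$

which implies $\|v^+\|_A\le0.94$.

In both cases, $\|v^+\|_A^2\le1-\beta$ and $E-E^+\ge1$. On $T(x^+)$ we have $|v_i^+|=|v_i|$ and $|x_i^+-x_i|\le200|v_i|$. This proves (11). □

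**Theorem 2.** *There is an absolute constant $C$ such that, for every $f$ satisfying Condition 1 and every regular $x^0$,*

$$N(f,x^0)\le C\kappa\ln2\kappa.$$

*If $f$ is quadratic, then*

$$N(f,x^0)\le C\ln2\kappa.$$

**Proof of Theorem 2.** For $n=1$, one iteration suffices. For $n\ge2$, we estimate $m$ in Lemma 2.

On any section, a gradient step with multiplier $1/L$ is a move, and it multiplies the residual by at most $1-1/\kappa$. Thus $m=\lceil\kappa\ln(1/\varepsilon)\rceil$ is admissible, which proves the first estimate.

If $f$ is quadratic, each section is quadratic with condition number at most $\kappa$. Translate its minimum point to zero, subtract its minimum value, and let $d$ be its dimension. At a point $x\ne0$, take the guide

$$v_i=\operatorname{sign}g_i(x)\sqrt{x_i^2+\|x\|^2/d}.$$

Then $W_0^2\le\|v\|_A^2\le2\kappa E_0$. Repeat Algorithm 1, stopping if zero is reached.

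Put $K=2\cdot200^2/\beta$ and $\Psi=W^2+KE$. Squaring (11) and using $(a+b)^2\le(1+\beta/2)a^2+(1+2/\beta)b^2$, we get

$$(W^+)^2\le(1-\beta/2)W^2+K(E-E^+).$$

By (10), $\Psi\le(1+K)W^2$. Therefore

$$\Psi^+\le\Psi-\beta W^2/2\le(1-c)\Psi,\qquad c=\frac{\beta}{2(1+K)}.$$

After $j$ rounds,

$$E_j\le\Psi_j/K\le2\kappa(1-c)^jE_0.$$

The constant $c$ is absolute, so $m=O(\ln(2\kappa/\varepsilon))=O(\ln2\kappa)$ is admissible. □

## 6. Lower Estimates and Discussion

For $n\ge1$ and $M\ge2$, define

$$t_i=\frac{i}{2Mn},\quad A_{ij}=\frac1{1-t_it_j},\quad b_i=\frac1{1-Mt_i},\quad f(x)=\tfrac12(x,Ax)+(b,x).\tag{15}$$

**Theorem 3.** *The matrix $A$ in (15) is positive definite, with condition number at most $(22M)^{2n}$. Let a sequence satisfy $\|x^0\|_A<1/(M+1)$ and, for all $k$ and $i$,*

$$(x_i^k-x_i^{k+1})g_i(x^k)\ge0,\qquad f(x^k)\le f(x^0)+1.$$

*Then*

$$f(x^k)-f^*>\tfrac12\big(f(x^0)-f^*\big)\quad\text{whenever}\quad(7M)^k\le M^n/20.$$

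**Proof of Theorem 3.** We use the Hardy space $\mathcal H^2$ of the unit disk, whose norm is the root mean square on the unit circle. We need two standard facts [14].

- For real $|t|<1$, the inner product with $1/(1-tz)$ evaluates a function at $t$. In particular, $|\psi(t)|\le\|\psi\|/\sqrt{1-t^2}$.
- For real $|\tau_a|<1$, a finite Blaschke product $B(z)=\prod_a(z-\tau_a)/(1-\tau_az)$ has modulus one on the circle. If $\psi$ vanishes at its zeros, with multiplicity, then $\psi/B\in\mathcal H^2$ and $\|\psi/B\|=\|\psi\|$.

Put $J_x(z)=\sum_ix_i/(1-t_iz)$. Then $\|J_x\|^2=(x,Ax)$, and for every such $B$,

$$\Big|\sum_ix_iB(t_i)\Big|\le\|J_x\|.\tag{16}$$

*Condition number.* Let $B$ have zeros at all $t_j$ with $j\ne i$. Then

$$|B(t_i)|\ge\frac{(i-1)!\,(n-i)!}{(2Mn)^{n-1}}\ge\frac{(n-1)!}{(4Mn)^{n-1}}\ge(4eM)^{1-n}.$$

By (16), $\|x\|^2\le n(4eM)^{2n-2}(x,Ax)$. The trace of $A$ is at most $2n$, so the condition number is at most $2n^2(4eM)^{2n-2}\le(22M)^{2n}$.

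*One step.* Put

$$R_x(z)=1+(1-Mz)J_x(z),\qquad \nu(x)=1+(M+1)\|x\|_A.$$

Then $\|R_x\|\le\nu(x)$, $R_x(1/M)=1$ and $g_i(x)=R_x(t_i)/(1-Mt_i)$.

Let $B$ have exactly the zeros of $R_x$ in $I=[0,1/(2M)]$, with multiplicity. The function $h(t)=R_x(t)/((1-Mt)B(t))$ has constant sign on $I$, and there

$$|h(t)|\le\frac{2\nu(x)}{\sqrt{15/16}}\le2.07\,\nu(x).$$

Suppose $d_ig_i(x)\ge0$ for all $i$. Since $g_i(x)=B(t_i)h(t_i)$, the nonzero numbers $d_iB(t_i)$ all have the same sign. Hence (16) gives

$$(g(x),d)\le2.07\,\nu(x)\|d\|_A.\tag{17}$$

*Many steps.* Put $Q_k=2(7M)^k$. We show by induction that

$$\nu(x^k)\le Q_k,\qquad f(x^0)+1-f(x^k)\le Q_k^2/4.$$

Both inequalities hold for $k=0$. For $d=x^k-x^{k+1}$, (17) gives

$$Q_k^2/4\ge f(x^{k+1})-f(x^k)\ge\tfrac12\|d\|_A^2-2.07\,Q_k\|d\|_A\ge-2.15\,Q_k^2.$$

It follows that $\|d\|_A\le4.3\,Q_k$, and so $\nu(x^{k+1})\le(1+4.3(M+1))Q_k\le Q_{k+1}$. Also $f(x^0)+1-f(x^{k+1})\le2.4\,Q_k^2\le Q_{k+1}^2/4$.

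*Distance to the minimum.* The function $R_{x^*}$ vanishes at every $t_i$. Each corresponding Blaschke factor has modulus at most $1/M$ at the point $1/M$. Thus

$$1=R_{x^*}(1/M)\le M^{-n}\nu(x^*)/\sqrt{1-M^{-2}},$$

and $\nu(x^*)\ge0.86M^n$.

If $(7M)^k\le M^n/20$, then $\nu(x^*)\ge8Q_k$. Both $\|x^0\|_A$ and $\|x^k\|_A$ are then at most $\|x^*\|_A/8$. The ratio of the residuals is therefore at least $(7/9)^2>1/2$. □

**Corollary 1.** *(a) For every $n$, there are a strongly convex quadratic $f$ and a nonempty open set of starting points with $N(f,x^0)\ge n$.*

*(b) Let $N_Q(n,\kappa)$ be the least integer that bounds $N(f,x^0)$ for every strongly convex quadratic $f$ on $R^n$ with condition number at most $\kappa$ and almost every $x^0$. There are absolute constants $c,C>0$ such that*

$$c\min\{n,\ln2\kappa\}\le N_Q(n,\kappa)\le\min\{n,C\ln2\kappa\}.$$

**Proof of Corollary 1.** For (a), apply Theorem 3 with $M=20\cdot7^{n-1}$ and $k=n-1$.

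The upper estimate in (b) follows from Theorems 1 and 2. For the lower one, put $p=\min\{n,\lfloor(\log_2\kappa)/11\rfloor\}$. If $p\le5$, the bound $N_Q\ge1$ suffices.

Otherwise, take (15) in $p$ variables with $M=2$. Its condition number is at most $44^{2p}\le2^{11p}\le\kappa$. Add $\lambda\|y\|^2/2$ in the other $n-p$ variables, where $\lambda$ is an eigenvalue of $A$. Consider the open set of starting points with $\|x^0\|_A<1/3$ and $\lambda\|y^0\|^2/2<1$. From any of them, the first $p$ coordinates of every run of (1) satisfy the hypotheses of Theorem 3. Since $14^k\le2^p/20$ whenever $4k\le p-5$, we obtain $N_Q>(p-5)/4$. □

Theorem 3 does not assume exact descent. It applies to the scaled gradient method of [1] and to every other method without momentum that uses nonnegative coordinatewise step lengths and stays in the initial level set.

The regularity assumption in Theorem 2 cannot be removed. Take a quadratic with an irreducible tridiagonal Hessian and $g(x^0)=e_1$, as in the classical example of [15]. Then $x^k-x^0$ is supported on the first $k$ coordinates, whereas $x_n^*\ne x_n^0$. Thus at least $n$ iterations are needed even when $\kappa\le2$.

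If the ratios of the entries of $H_k$ are bounded by a fixed number, as under the safeguard used in [1], continuity and compactness extend this obstruction to a neighborhood of $x^0$. Unrestricted ratios are therefore also necessary in Theorem 2.

## 7. Conclusions

Suitably chosen positive diagonal matrices give the gradient method with exact descent the finite termination property, without momentum. Under Condition 1, $n$ iterations suffice from almost every starting point, and this number is sharp. From regular starting points, the number of iterations is also bounded in terms of the condition number alone. For quadratics and almost all starting points, its worst-case order is $\min\{n,\ln2\kappa\}$.

The constructions solve auxiliary problems as hard as the original one, and the constant in the logarithmic estimate is very large. They show what a diagonal metric can achieve, but they do not reduce the number of gradient evaluations needed to minimize an unknown function. For non-quadratic functions in unrestricted dimension, the worst-case order remains open between $\ln\kappa$ and $\kappa\ln\kappa$.
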